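\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S^{n-1}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bP}{\mathbf P}
\newcommand{\bK}{\mathbf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\rd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Exact Realization of Schr\"odinger Bridges with Finite Input Alphabets under a Nonlinear Shear Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
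This paper asks whether a discrete-time system with finitely many input values can steer one density exactly to another. We consider smooth invertible dynamics, a compact input set, and densities that are continuous and positive on regular compact supports. We assume accessibility and a Lie-algebraic shear condition at one point, which is generic in dimension at least two. We prove that every sufficiently fine finite alphabet achieves exact steering, robustly under small bounded changes of the densities, if and only if a strict Hall inequality holds. In that case, the quantized maximum-entropy problem is solved by a Schr\"odinger bridge of product form, which converges to the unquantized bridge. Invertible linear systems behave in the opposite way: a generic continuous target cannot be reached with any finite alphabet at any horizon. For reachable forced oscillators with an analytic restoring force, finite alphabets suffice for all such densities exactly when the force is nonaffine and the horizon is at least four. Finally, a pendulum on the torus with inputs $0$ and $\varepsilon\notin\pi\mathbb Q$ joins any two densities with values in $[1/K,K]$ in $O(\log K)$ steps, and this order is optimal.
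\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper is concerned with realizing Schr\"odinger bridges (SBs) by actuators that take finitely many values. An SB is the path measure with prescribed endpoint marginals that is closest to a reference in Kullback--Leibler (KL) divergence~\cite{Leonard}. Its use in control rests on the fact that it can be generated by feedback~\cite{CGP}.

For deterministic discrete-time nonlinear systems, Ito and Kashima~\cite{IK} proved that maximum-entropy (MaxEnt) distribution steering generates an SB whenever the problem is feasible at finite cost. They noted that this equivalence also covers discrete input spaces. Their feasibility results, however, use the coarea formula and need a continuum of inputs. The controller in their numerical section draws from finitely many input values, but it solves a finite-state approximation of the problem.

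Whether a quantized actuator can meet the true terminal constraint is a different question. With a finite alphabet, each initial state reaches only finitely many points, so point-to-point reachability is lost. Approximation does not settle the matter either, because the terminal density must be matched exactly. We show that the answer depends on the nonlinearity of the system, and that nonlinearity helps.

{\it Contributions:}
Items 1--3 concern smooth invertible dynamics and densities that are continuous and positive on regular compact supports.
\begin{enumerate}
\item We introduce a shear condition on the input vector fields. It is checked at one point and is generic in dimension $n\ge2$ (Proposition~\ref{prop:check}). Under this condition and accessibility, robust exact steering is possible with every sufficiently fine finite alphabet if and only if it is possible with the whole compact input set. Both are equivalent to a strict Hall inequality (Theorem~\ref{thm:main}). The horizon is not increased.
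\item Under the same conditions and the strict Hall inequality, the finely quantized SB has product form and is generated by an explicit Markov policy. Its cost and its law converge to those of the unquantized SB (Theorem~\ref{thm:bridge}).
\item For invertible linear systems, a generic target cannot be reached with any finite alphabet at any horizon (Theorem~\ref{thm:linear}). For reachable analytic forced oscillators, we determine exactly when finite alphabets suffice for all pairs of densities (Corollary~\ref{cor:osc}).
\item For nonlinear area-preserving oscillators on the torus, the fixed alphabet $\{0,\varepsilon\}$ with $\varepsilon/\pi$ irrational joins any two measurable densities with values in $[1/K,K]$. The worst-case number of steps is of order $\log K$ (Theorem~\ref{thm:binary}).
\end{enumerate}

The mechanism is as follows. In a linear system, changing the input translates the terminal state. Any finite family of translations leaves some rapidly oscillating pattern almost unchanged, and the controller can hardly move mass across that pattern. In a system with shear, changing the input also turns the wave fronts, and no such pattern survives.

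{\it Related work:}
Discrete-time linear-Gaussian SBs were realized by MaxEnt control in~\cite{IKlin}. Unregularized steering under point-to-point reachability was studied in~\cite{EGB}, and the reachable points of quantized systems in~\cite{BMP}. We are not aware of an earlier criterion for exact density steering of nonlinear systems with a finite alphabet at a prescribed horizon.

Exact transport by finitely many maps is classical in the theory of equidecompositions~\cite{Lacz}. Grabowski, M\'ath\'e and Pikhurko~\cite{GMP} derived it from an expansion property of measure-preserving group actions. The idea that shears and translations produce expansion goes back to Margulis~\cite{Margulis}. The use of invariant measures on the space of directions comes from Furstenberg~\cite{Furst} and Burger~\cite{Burger}.

Closest to our method, DeWitt and Dolgopyat~\cite{DD} used pseudodifferential operators to prove an essential spectral gap for conservative random diffeomorphisms that expand covectors on average; see also~\cite{DDZ,BZ}. Lemma~\ref{lem:osc} is a local counterpart of that principle. Those works iterate conservative or nearly conservative maps of closed manifolds arbitrarily often. In Theorem~\ref{thm:main}, the maps may be dissipative, the supports have boundaries, and a single input sequence of prescribed length is applied. The estimate needed in this setting is Proposition~\ref{prop:hall}.

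{\it Organization:}
Section~\ref{sec:form} states the problem, and Section~\ref{sec:shear} develops the shear condition. Section~\ref{sec:main} proves exact realization. Section~\ref{sec:classes} treats linear systems and oscillators, and Section~\ref{sec:concl} lists what remains open.

{\it Notations:}
The Lebesgue measure, interior and indicator of a set $A$ are $|A|$, $\inte A$ and $\one_A$. The unit sphere of $\R^n$ is $\Sp$, and $B(x,r)$ is an open ball. Pushforward is written $g_\#\mu$. For a compact set $S$, $\mathcal P_+(S)$ is the set of continuous, strictly positive probability densities on $S$ with the uniform topology. It is a Baire space. Densities are extended by zero outside their supports.

\section{Problem formulation}\label{sec:form}

\subsection{MaxEnt distribution steering with quantized inputs}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f_k(x_k,u_k),\qquad x_k\in\R^n,\ u_k\in\U,
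\end{equation}
over a horizon $N$, with state costs $q_k$ and input costs $\ell_k$. For $\bu=(u_0,\dots,u_{N-1})\in\U^N$, let $E_\bu$ be the map $x_0\mapsto x_N$. We say that $x$ \emph{reaches} $y$ if $E_\bu(x)=y$ for some $\bu\in\U^N$.

\begin{assumption}[Dynamics and costs]\label{as:dyn}
The set $\U\subset\R^m$ is compact and is the closure of its nonempty interior $\mathcal O$. Each $f_k$ is $C^\infty$ on $\R^n\times\U'$ for an open set $\U'\supset\U$, and $f_k(\cdot,u)$ is a diffeomorphism of $\R^n$ for every $u\in\U$. The functions $q_k\ge0$ and $\ell_k$ are continuous.
\end{assumption}

Invertibility holds, for instance, for sampled complete flows. By the inverse function theorem, $E_\bu$ and $E_\bu^{-1}$ depend continuously on $\bu$ in $C^\infty_{\rm loc}$.

\begin{assumption}[Marginals]\label{as:marg}
The sets $X,S\subset\R^n$ are closures of bounded open sets, with $|\partial X|=|\partial S|=0$. The initial and target distributions $\mu_0,\mu_N$ have densities $\rho_0\in\mathcal P_+(X)$ and $\rho_N\in\mathcal P_+(S)$.
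\end{assumption}

A causal policy $\pi$ draws $u_k$ from a kernel $\pi_k(\cdot\mid h_k)$, where $h_k$ is the history up to $x_k$. It \emph{steers} $(\mu_0,\mu_N)$ if $x_0\sim\mu_0$ implies $x_N\sim\mu_N$. It has \emph{alphabet} $\V\subset\U$ if all its inputs lie in $\V$. An alphabet is \emph{$\delta$-dense} if every point of $\U$ is within distance $\delta$ of it.

\begin{problem}[MaxEnt distribution steering]\label{prob}
Given a product probability measure $\Lambda=\Lambda_0\otimes\dots\otimes\Lambda_{N-1}$ on $\U^N$, minimize
\[
J_\Lambda(\pi):=\mathbb E^\pi\sum_{k=0}^{N-1}\Big(q_k(x_k)+D_{\rm KL}(\pi_k(\cdot\mid h_k)\|\Lambda_k)\Big)
\]
over the causal policies that steer $(\mu_0,\mu_N)$. Denote the infimum by $J_\Lambda^*$.
\end{problem}

The problem of~\cite{IK} is the case $\Lambda=R$, where $R_k(\rd u)\propto\e^{-\ell_k(u)}\rd u$ on $\U$. The measure $R$ has full support in $\U^N$. For a finite alphabet $\V$, let $R^\V$ be the image of $R$ under rounding of each input to a nearest point of $\V$. If $\V$ is $\delta$-dense and $\delta\to0$, then $R^\V\to R$ weakly. When $|\partial\U|=0$, the same is true of the normalized weights $\e^{-\ell_k(u)}$ on the grid $\delta\mathbb Z^m\cap\U$.

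We use three facts from~\cite{IK}. First, every law of $(x_0,\bu)$ is generated by a causal policy, by disintegration. Second, that policy can be replaced by a Markov policy with the same alphabet and state marginals~\cite[Proposition~3]{IK}. Third, if $\bP$ is the law of $(x_0,\bu)$ under $\pi$, then
\begin{equation}\label{eq:killed}
J_\Lambda(\pi)=\int\log\frac{\rd\bP}{\rd\bK_\Lambda}\,\rd\bP,\qquad
\bK_\Lambda:=\e^{-Q}\,\mu_0\otimes\Lambda,
\end{equation}
where $Q(x_0,\bu):=\sum_kq_k(x_k)$, and the value is $+\infty$ unless $\bP\ll\bK_\Lambda$. This is~\cite[Proposition~7]{IK}, whose proof by the chain rule applies to any $\Lambda$.

\subsection{Robust steering and the Hall condition}

For $c\in(0,1)$, a \emph{$c$-perturbation} of $(\mu_0,\mu_N)$ is a pair of probability measures
\[
\big((1+\sigma_0)\mu_0,\ (1+\sigma_N)\mu_N\big),\qquad|\sigma_0|,|\sigma_N|\le c,
\]
where $\sigma_0,\sigma_N$ are Borel functions.

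Call Borel sets $A\subset X$ and $B\subset S$ \emph{blocked} if no point of $A$ reaches a point of $B$. The events $\{x_0\in A\}$ and $\{x_N\in B\}$ are then disjoint, so steering requires $\mu_0(A)+\mu_N(B)\le1$. The \emph{strict Hall condition} is
\begin{equation}\label{eq:H}
\begin{gathered}
\mu_0(A)+\mu_N(B)<1\\
\text{for all blocked $A,B$ with $|A|>0$ and $|B|>0$.}
\end{gathered}\tag{H}
\end{equation}
It is the analogue of full indecomposability in matrix scaling~\cite{BPS}.

\begin{assumption}[Accessibility]\label{as:acc}
Each $x\in X$ reaches a subset of $S$ of positive Lebesgue measure. Each $y\in S$ is reached from a subset of $X$ of positive Lebesgue measure.
\end{assumption}

Both \eqref{eq:H} and Assumption~\ref{as:acc} refer only to the unquantized system. Both hold if every point of $X$ reaches every point of $S$.

\section{The shear condition}\label{sec:shear}

This section defines the condition, explains how to check it, and shows that it excludes almost invariant oscillations.

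\subsection{Input vector fields}

For a matrix $H\in\R^{n\times n}$, let $V_H$ be the vector field on $\Sp$ whose flow is
\[
\xi\mapsto\e^{-tH^\top}\xi/\|\e^{-tH^\top}\xi\|.
\]
A family of smooth vector fields \emph{shears at $x_*$} if the Lie algebra $\mathfrak L$ that it generates has the following properties.
\begin{itemize}
\item[(S1)] $\{Y(x_*):Y\in\mathfrak L\}=\R^n$.
\item[(S2)] No probability measure on $\Sp$ is invariant under the flows of all $V_H$ with $H$ in
\[
\mathfrak h:=\{DY(x_*):Y\in\mathfrak L,\ Y(x_*)=0\}.
\]
\end{itemize}
These properties are unchanged by a smooth change of coordinates.

For $\bu\in\mathcal O^N$ and $e\in\R^{mN}$, define the \emph{input vector field}
\begin{equation}\label{eq:Y}
Y_{\bu,e}(x):=\big(D_xE_\bu(x)\big)^{-1}D_\bu E_\bu(x)\,e .
\end{equation}
It is the displacement of the initial state that has the same first-order effect as the input variation $e$. Such fields are standard in discrete-time accessibility theory~\cite{JS}.

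\begin{assumption}[Shear]\label{as:shear}
For some $x_*\in\inte X$, the fields $Y_{\bu,e}$ with $E_\bu(x_*)\in\inte S$ shear at $x_*$.
\end{assumption}

The assumption fails for linear systems, whose input vector fields are constant. It also fails whenever $n=1$. The next result is proved in Appendix~\ref{app:check}.

\begin{proposition}[Verification and genericity]\label{prop:check}
\leavevmode
\begin{itemize}
\item[(a)] Property (S2) holds if $\mathfrak h$ contains nilpotent matrices $H_1,\dots,H_l$ with $\bigcap_i\ker H_i^\top=\{0\}$.
\item[(b)] Let $n\ge2$, let Assumption~\ref{as:dyn} hold, and suppose that some $\bu\in\mathcal O^N$ maps a point of $\inte X$ into $\inte S$. Then there are arbitrarily $C^\infty$-small, compactly supported perturbations of $f_0$ for which Assumption~\ref{as:shear} holds and persists under all further $C^2$-small perturbations of the dynamics.
\end{itemize}
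\end{proposition}

\subsection{Absence of invariant oscillations}

Let $\Omega\subset\R^n$ be open, let $x_*\in\Omega$, and let $\{w_j\}$ be a sequence of real functions in $L^2(\Omega)$. Call a vector field $Y$ an \emph{asymptotic symmetry} of $\{w_j\}$ if there exist
\begin{itemize}
\item a smooth family of diffeomorphisms $g_t$ of $\R^n$, $|t|<t_0$, with $g_0={\rm id}$ and $\partial_tg_t|_{t=0}=Y$;
\item a bounded neighborhood $W$ of $x_*$ with $g_t(\overline W)\subset\Omega$;
\item for each $t$, diffeomorphisms $g_{t,j}\to g_t$ in $C^\infty_{\rm loc}$ with
\begin{equation}\label{eq:sym}
\|w_j\circ g_{t,j}-w_j\|_{L^2(W)}\to0 .
\end{equation}
\end{itemize}

\begin{lemma}[No invariant oscillations]\label{lem:osc}
Suppose that $w_j\to0$ weakly in $L^2(\Omega)$ and that $w_j^2\,\rd x\to\kappa\,\rd x$ vaguely on $\Omega$, for a constant $\kappa>0$. Then no family of asymptotic symmetries of $\{w_j\}$ shears at $x_*$.
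\end{lemma}

\begin{proof}
Throughout, $\mathcal A$ is a classical pseudodifferential operator of order zero whose kernel is compactly supported in $\Omega\times\Omega$. Its principal symbol $a$ is regarded as a function on $\Omega\times\Sp$. Every $a\in C_c^\infty(W\times\Sp)$ arises from such an operator with kernel supported in $W\times W$. For a diffeomorphism $g$, put
\[
U_gw:=|\det Dg|^{1/2}\,w\circ g,\quad
\hat g(x,\xi):=\Big(g(x),\frac{Dg(x)^{-\top}\xi}{\|Dg(x)^{-\top}\xi\|}\Big).
\]
The operator $U_g$ is unitary. We use two standard results.
\begin{itemize}
\item Along a subsequence, there is a nonnegative Radon measure $M$ on $\Omega\times\Sp$ such that $\langle\mathcal Aw_j,w_j\rangle\to\int a\,\rd M$ for every $\mathcal A$. This is the microlocal defect measure~\cite{Gerard,Tartar}.
\item The operator $U_g^*\mathcal AU_g$ is classical of order zero, with principal symbol $a\circ\hat g^{-1}$. If $L$ is a first-order differential operator, then $[L,\mathcal A]$ is bounded on $L^2$, with norm controlled by finitely many derivatives of the coefficients of $L$~\cite[Section~18.1]{Horm}.
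\end{itemize}
Taking multiplication operators for $\mathcal A$ shows that the projection of $M$ to $\Omega$ is $\kappa\,\rd x$.

\emph{Step 1: continuity of conjugation.}
We claim that $g_j\to g$ in $C^\infty_{\rm loc}$ implies
\begin{equation}\label{eq:norm}
\|U_{g_j}^*\mathcal AU_{g_j}-U_g^*\mathcal AU_g\|\to0 .
\end{equation}
Since $U_{g_j}=U_{g^{-1}\circ g_j}U_g$, we may take $g={\rm id}$. Let $\chi$ be a cutoff equal to one near the support of $\mathcal A$. For large $j$, the maps ${\rm id}+s\chi\cdot(g_j-{\rm id})$, $0\le s\le1$, are diffeomorphisms. Their unitaries $U_s$ satisfy $U_1^*\mathcal AU_1=U_{g_j}^*\mathcal AU_{g_j}$ and $\partial_sU_s=U_sL_s$. Here $L_s$ is skew-symmetric of first order, and its coefficients tend to zero in every $C^l$ as $j\to\infty$, uniformly in $s$. Integrating $\partial_s(U_s\mathcal AU_s^*)=U_s[L_s,\mathcal A]U_s^*$ proves \eqref{eq:norm}.

\emph{Step 2: invariance of $M$.}
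Let $Y$ be an asymptotic symmetry, and let $\mathcal A$ be supported in $W\times W$. By \eqref{eq:sym}, $U_{g_{t,j}}w_j-|\det Dg_t|^{1/2}w_j\to0$ in $L^2(W)$. We compute the limit of $\langle\mathcal AU_{g_{t,j}}w_j,U_{g_{t,j}}w_j\rangle$ from this relation and also from \eqref{eq:norm}. The result is
\[
\int a\,|\det Dg_t|\,\rd M=\int a\circ\hat g_t^{-1}\,\rd M .
\]
Differentiation at $t=0$ gives
\begin{equation}\label{eq:inv}
\int\mathcal D_Ya\,\rd M=0,\quad
\mathcal D_Ya:=Y\cdot\nabla_xa+V_{DY(x)}a+a\operatorname{div}Y .
\end{equation}
The map $Y\mapsto\mathcal D_Y$ is linear, and $[\mathcal D_Y,\mathcal D_{Y'}]=\mathcal D_{[Y,Y']}$. Hence \eqref{eq:inv} holds for every $Y$ in the Lie algebra $\mathfrak L$ generated by the asymptotic symmetries, provided that $a$ is supported close enough to $\{x_*\}\times\Sp$.

\emph{Step 3: localization.}
Suppose that $\mathfrak L$ satisfies (S1), and choose $Y_1,\dots,Y_n\in\mathfrak L$ that form a frame near $x_*$. If $Y\in\mathfrak L$ vanishes at $x_*$, then locally $Y=\sum_ic_iY_i$ with smooth $c_i$ and $c_i(x_*)=0$. The product rule gives
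\[
\mathcal D_Ya-\sum_i\mathcal D_{Y_i}(c_ia)=V_{H(x)}a,\quad H:=DY-\sum_ic_iDY_i .
\]
Thus $\int V_{H(x)}a\,\rd M=0$, and $H(x_*)=DY(x_*)$.

Let $\chi_l\ge0$ be smooth functions whose supports shrink to $x_*$, with $\kappa\int\chi_l\,\rd x=1$. Along a subsequence, the projections of $\chi_lM$ to $\Sp$ converge to a probability measure $\varpi$, which does not depend on $Y$. Taking $a=\chi_l(x)\zeta(\xi)$ and letting $l\to\infty$ yields
\[
\int V_{DY(x_*)}\zeta\,\rd\varpi=0\qquad\text{for all }\zeta\in C^\infty(\Sp).
\]
Therefore $\varpi$ is invariant under the flow of $V_H$ for every $H\in\mathfrak h$, and (S2) fails.
\end{proof}

\section{Exact realization with finite alphabets}\label{sec:main}

We first strengthen \eqref{eq:H} to an inequality that holds uniformly for all input laws near $R$. We then turn this inequality into a policy, and finally describe the optimal policy.

\subsection{A uniform Hall inequality}

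Let $Z:=\{(x,\bu)\in X\times\U^N:E_\bu(x)\in S\}$. For a probability measure $\Lambda$ on $\U^N$, let $\omega_\Lambda$ be the restriction of $\rd x\,\Lambda(\rd\bu)$ to $Z$. For Borel sets $A\subset X$ and $B\subset S$, write
\[
\omega_\Lambda(A,B):=\int|A\cap E_\bu^{-1}B|\,\Lambda(\rd\bu).
\]

\begin{proposition}[Uniform Hall inequality]\label{prop:hall}
Suppose that Assumptions~\ref{as:dyn}--\ref{as:shear} and \eqref{eq:H} hold. There exist $c_0\in(0,1]$, $t<\infty$ and a weak neighborhood $\mathcal N$ of $R$ such that
\begin{multline}\label{eq:UH}
\mu_0(A)+\mu_N(B)-1+c_0\min\{\mu_0(A),\mu_N(B)\}\\
\le t\,\omega_\Lambda(A,B)
\end{multline}
for all $\Lambda\in\mathcal N$ and all Borel sets $A\subset X$, $B\subset S$.
\end{proposition}

\begin{proof}
Otherwise there are $\Lambda^j\to R$ and sets $A_j,B_j$ that violate \eqref{eq:UH} with $c_0=1/j$ and $t=j$. Put $\tau_j:=\min\{\mu_0(A_j),\mu_N(B_j)\}$. The left side of \eqref{eq:UH} is at most $2\tau_j$. Hence $\tau_j>0$ and
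\begin{equation}\label{eq:small}
\omega_{\Lambda^j}(A_j,B_j)\le2\tau_j/j .
\end{equation}
We pass to subsequences freely. Assume first that $\tau_j=\mu_0(A_j)$ for all $j$. Set $D_j:=S\setminus B_j$. The violated inequality gives $\mu_N(D_j)\le(1+1/j)\tau_j$. Define
\[
p_j:=\one_{A_j}/\tau_j,\qquad r_j:=\one_{D_j}/\tau_j .
\]
We may assume that $\tau_j\to\tau$, and that $p_j\rd x\to\alpha$ and $r_j\rd y\to\beta$ weakly on $X$ and $S$. By continuity of the densities,
\begin{equation}\label{eq:mass}
\int\rho_0\,\rd\alpha=1,\qquad\int\rho_N\,\rd\beta\le1 .
\end{equation}

\emph{Step 1: approximate inclusion.}
Fix $\bu\in\U^N$. Every neighborhood of $\bu$ has $\Lambda^j$-measure bounded below for large $j$. By \eqref{eq:small} and a diagonal choice, there are $\bu_j\to\bu$ with $|A_j\cap E_{\bu_j}^{-1}B_j|=o(\tau_j)$. Equivalently,
\begin{equation}\label{eq:onesided}
\int_{E_{\bu_j}^{-1}S}(p_j-r_j\circ E_{\bu_j})_+\,\rd x\to0 .
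\end{equation}
Test this against nonnegative continuous functions with compact support in $E_\bu^{-1}(\inte S)$. For Borel subsets $G$ of that open set, we obtain
\begin{equation}\label{eq:dom}
\alpha(G)\le\int_{E_\bu G}|\det DE_\bu^{-1}|\,\rd\beta .
\end{equation}

\emph{Step 2: identification of the limits.}
Let $r$ be the density of the absolutely continuous part of $\beta$. Call $y\in\inte S$ regular if the total variation of $\beta-r(y)\,\rd y'$ on $B(y,s)$ is $o(s^n)$ as $s\to0$. Almost every point of $S$ is regular. If $x\in X$ reaches a regular point $y$, then \eqref{eq:dom} gives
\begin{equation}\label{eq:dens}
\limsup_{s\to0}\frac{\alpha(B(x,s))}{|B(x,s)|}\le r(y).
\end{equation}
By Assumption~\ref{as:acc}, this upper density is finite at every $x\in X$. A singular measure has infinite density almost everywhere with respect to itself, so $\alpha$ is absolutely continuous. We take the left side of \eqref{eq:dens} as its density $p(x)$.

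By \eqref{eq:dens}, for each $s\ge0$ the sets $\{x\in X:p(x)>s\}$ and $\{y\text{ regular}:r(y)\le s\}$ are blocked. Thus \eqref{eq:H} gives
\begin{equation}\label{eq:level}
\mu_0(p>s)\le\mu_N(r>s),
\end{equation}
and equality is possible only if both sides are $0$ or both are $1$. Integrating in $s$ and using \eqref{eq:mass}, we find
\[
1=\int p\,\rd\mu_0\le\int r\,\rd\mu_N\le\int\rho_N\,\rd\beta\le1 .
\]
Hence $\beta$ has no singular part, and \eqref{eq:level} is an equality for almost every $s$. It follows that $p$ and $r$ are constant almost everywhere, and then that
\begin{equation}\label{eq:flat}
\alpha=\one_X\rd x,\qquad\beta=\one_S\rd y .
\end{equation}
In particular $\mu_N(D_j)/\tau_j\to1$. Since $\tau_j\le1-\mu_N(D_j)$, we have $\tau\le1/2$.

\emph{Step 3: approximate equality.}
By \eqref{eq:flat}, $p_j-r_j\circ E_{\bu_j}$ tends vaguely to zero on $\Omega_\bu:=\inte X\cap E_\bu^{-1}(\inte S)$. Its positive part tends to zero in $L^1_{\rm loc}(\Omega_\bu)$ by \eqref{eq:onesided}. Therefore its negative part does as well. Define
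\[
w_j:=\sqrt{\tau_j}\,(p_j-1)\ \text{on }X,\qquad
w_j':=\sqrt{\tau_j}\,(r_j-1)\ \text{on }S .
\]
Because $p_j$ and $r_j$ take only the values $0$ and $1/\tau_j$, we have $|w_j-w_j'\circ E_{\bu_j}|^2=|p_j-r_j\circ E_{\bu_j}|$. Thus
\begin{equation}\label{eq:L2}
w_j-w_j'\circ E_{\bu_j}\to0\quad\text{in }L^2_{\rm loc}(\Omega_\bu).
\end{equation}
Moreover, $w_j^2=(1-2\tau_j)p_j+\tau_j$. By \eqref{eq:flat},
\begin{equation}\label{eq:weak}
w_j\to0\text{ weakly in }L^2,\qquad w_j^2\,\rd x\to(1-\tau)\,\rd x
\end{equation}
on $\inte X$. The same holds for $w_j'$ on $\inte S$.

Suppose instead that $\tau_j=\mu_N(B_j)$ for all $j$. Then run Steps 1--3 with $(X,\mu_0,E_\bu)$ and $(S,\mu_N,E_\bu^{-1})$ interchanged. The hypotheses used so far are symmetric, and \eqref{eq:small} changes only by a bounded Jacobian factor. We again obtain sequences on $X$ and $S$ that satisfy \eqref{eq:L2} and \eqref{eq:weak}.

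\emph{Step 4: contradiction.}
Let $x_*$ be as in Assumption~\ref{as:shear}, and let $\bu\in\mathcal O^N$ satisfy $E_\bu(x_*)\in\inte S$. For $e\in\R^{mN}$ and small $t$, put $\bv:=\bu+te$. With the sequences from Step 1, define
\[
g_t:=E_\bu^{-1}\circ E_\bv,\qquad g_{t,j}:=E_{\bu_j}^{-1}\circ E_{\bv_j}.
\]
Then $\partial_tg_t|_{t=0}=Y_{\bu,e}$, and
\[
w_j\circ g_{t,j}-w_j=(w_j-w_j'\circ E_{\bu_j})\circ g_{t,j}+(w_j'\circ E_{\bv_j}-w_j).
\]
By \eqref{eq:L2}, both terms tend to zero in $L^2$ on a fixed small neighborhood of $x_*$. So every field in Assumption~\ref{as:shear} is an asymptotic symmetry of $\{w_j\}$. This contradicts Lemma~\ref{lem:osc} with $\kappa=1-\tau\ge1/2$.
\end{proof}

\subsection{Exact steering}

For functions $\varphi$ on $X$ and $\psi$ on $S$, write $(\varphi\oplus\psi)(x,\bu):=\varphi(x)+\psi(E_\bu(x))$. The next lemma is a version of Kellerer's marginal theorem~\cite{Kellerer}. A proof is included in Appendix~\ref{app:flow}.

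\begin{lemma}[Bounded realization]\label{lem:flow}
Let Assumption~\ref{as:dyn} hold, and let $\mu,\nu$ be probability measures with bounded densities on the compact sets $X,S$. Suppose that
\[
\mu(A)+\nu(B)-1\le t\,\omega_\Lambda(A,B)
\]
for all Borel $A\subset X$, $B\subset S$. Then there is a Borel function $\theta:Z\to[0,t]$ such that $\theta\omega_\Lambda$ is a probability measure under which $x_0\sim\mu$ and $x_N\sim\nu$.
\end{lemma}

Combining this lemma with Proposition~\ref{prop:hall} gives the main result.

\begin{theorem}[Exact steering with finite alphabets]\label{thm:main}
Under Assumptions~\ref{as:dyn}--\ref{as:shear}, the following statements are equivalent.
\begin{itemize}
\item[(a)] The strict Hall condition \eqref{eq:H} holds.
\item[(b)] For some $c>0$, every $c$-perturbation of $(\mu_0,\mu_N)$ is steered by a causal policy with inputs in $\U$.
\item[(c)] There exist $c,\delta>0$ such that, for every finite $\delta$-dense set $\V\subset\U$, every $c$-perturbation of $(\mu_0,\mu_N)$ is steered by a Markov policy with alphabet $\V$.
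\end{itemize}
\end{theorem}

\begin{proof}
Clearly (c) implies (b). Suppose that (b) holds and that blocked sets $A,B$ of positive measure satisfy $\mu_0(A)+\mu_N(B)\ge1$. Steerability forces equality, so $0<\mu_0(A)<1$. The perturbation $\sigma_0=c(\one_A-\mu_0(A))$, $\sigma_N=0$ makes the sum exceed one, which contradicts (b). Thus (b) implies (a).

Assume (a). Take $c_0,t,\mathcal N$ from Proposition~\ref{prop:hall}, put $c:=c_0/3$, and let $(\mu,\nu)$ be a $c$-perturbation. Let $\Lambda\in\mathcal N$. If $\mu_0(A)\le\mu_N(B)$, then
\begin{align*}
&\mu(A)+\nu(B)-1\\
&\quad\le(1+c)\mu_0(A)-(1-c)\mu_N(S\setminus B)\\
&\quad\le(1-c)\big[\mu_0(A)+\mu_N(B)-1+c_0\mu_0(A)\big]\\
&\quad\le t\,\omega_\Lambda(A,B),
\end{align*}
where we used $2c\le(1-c)c_0$. The other case is symmetric. By Lemma~\ref{lem:flow},
\begin{equation}\label{eq:real}
\begin{gathered}
\text{for $\Lambda\in\mathcal N$, every $c$-perturbation is realized}\\
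\text{by a law $\theta\omega_\Lambda$ with $0\le\theta\le t$.}
\end{gathered}
\end{equation}
Choose $\delta$ so that $R^\V\in\mathcal N$ for every finite $\delta$-dense $\V$. The law in \eqref{eq:real} with $\Lambda=R^\V$ is carried by $X\times\V^N$. Disintegration and Markovization give (c).
\end{proof}

\begin{corollary}[Reachable supports]\label{cor:reach}
Suppose that Assumptions~\ref{as:dyn}, \ref{as:marg} and \ref{as:shear} hold and that every point of $X$ reaches every point of $S$. Then there is $\delta>0$, depending on $(\rho_0,\rho_N)$, such that $(\mu_0,\mu_N)$ can be steered with every finite $\delta$-dense alphabet.
\end{corollary}

\begin{proof}
Assumption~\ref{as:acc} holds, and \eqref{eq:H} is vacuous.
\end{proof}

The set of reachable pairs is closed. Hence, in our setting, the reachability hypothesis of this corollary follows from that of~\cite[Theorem~3]{IK}.

\begin{remark}[Randomization]
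Suppose that the dynamics preserve volume and $\mu_0$ is uniform. A deterministic policy with a finite alphabet then produces a terminal density with finitely many values. Randomized policies are therefore necessary in Theorem~\ref{thm:main}.
\end{remark}

\subsection{The quantized Schr\"odinger bridge}

For a finite alphabet, the reference endpoint distribution lives on finitely many graphs. It is singular with respect to $\mu_0\otimes\mu_N$, so the factorization criterion of~\cite[Proposition~6]{IK} cannot apply. The robustness in \eqref{eq:real} replaces it.

\begin{theorem}[Product form and convergence]\label{thm:bridge}
Suppose that Assumptions~\ref{as:dyn}--\ref{as:shear} and \eqref{eq:H} hold. There exist a weak neighborhood $\mathcal N$ of $R$ and constants $\gamma,C>0$ such that the following hold for all product measures in $\mathcal N$.
\begin{itemize}
\item[(a)] Problem~\ref{prob} has finite value, and its unique optimal law of $(x_0,\bu)$ is
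\[
\bP_\Lambda=\e^{\varphi\oplus\psi}\one_Z\,\bK_\Lambda,
\]
where the Borel functions $\varphi,\psi$ depend on $\Lambda$ and satisfy
\begin{equation}\label{eq:exp}
\int\e^{\gamma|\varphi|}\rd\mu_0+\int\e^{\gamma|\psi|}\rd\mu_N\le C .
\end{equation}
\item[(b)] Define $b_N:=\one_S\e^\psi$ and
\[
b_k(x):=\e^{-q_k(x)}\int b_{k+1}(f_k(x,u))\,\Lambda_k(\rd u).
\]
Then $\bP_\Lambda$ is generated by the Markov policy
\[
\pi_k(\rd u\mid x)=\e^{-q_k(x)}\frac{b_{k+1}(f_k(x,u))}{b_k(x)}\,\Lambda_k(\rd u),
\]
with $\pi_k:=\Lambda_k$ where $b_k(x)\notin(0,\infty)$.
\item[(c)] If $\Lambda^j\to R$ weakly, then $J^*_{\Lambda^j}\to J_R^*$ and $\bP_{\Lambda^j}\to\bP_R$ weakly.
\end{itemize}
\end{theorem}

\begin{proof}
Take $c$ and $\mathcal N$ from \eqref{eq:real}. Constants below do not depend on $\Lambda\in\mathcal N$. The measure $\bK:=\one_Z\bK_\Lambda$ has density $\rho_0\e^{-Q}$ with respect to $\omega_\Lambda$, and this density lies between two positive constants. Hence each $c$-perturbation $\sigma=(\sigma_0,\sigma_N)$ is realized by a law $\theta_\sigma\bK$ with $0\le\theta_\sigma\le\Theta$, for a constant $\Theta\ge1$. The endpoint marginals of $\bK$ are bounded by constant multiples of $\mu_0$ and $\mu_N$.

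For integrable $\varphi,\psi$, put $s:=\varphi\oplus\psi$ and
\begin{align*}
\mathcal G_\Lambda(\varphi,\psi)&:=1+\int\varphi\,\rd\mu_0+\int\psi\,\rd\mu_N-\int\e^s\rd\bK\\
&\phantom{:}=1+\int(\theta_0s-\e^s)\,\rd\bK,
\end{align*}
where $\theta_0$ realizes the unperturbed pair. We use the inequality
\begin{equation}\label{eq:young}
\theta s-\e^s\le\theta\log\theta-\theta\qquad(\theta\ge0),
\end{equation}
in which equality holds only for $\theta=\e^s$. Together with \eqref{eq:killed}, it gives $\mathcal G_\Lambda\le J_\Lambda^*$.

\emph{Step 1: existence of potentials.}
Write $[\varphi]:=\min_{b\in\R}\int|\varphi-b|\,\rd\mu_0$, and define $[\psi]$ with $\mu_N$. The minimum is attained at any median, and by duality $\sup_{\sigma_0}\int\varphi\sigma_0\,\rd\mu_0=c[\varphi]$. Applying \eqref{eq:young} with $\theta_\sigma$ and with $2\theta_0$ gives
\begin{align*}
\mathcal G_\Lambda+c[\varphi]+c[\psi]&\le\log\Theta,\\
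\mathcal G_\Lambda+\int\varphi\,\rd\mu_0+\int\psi\,\rd\mu_N&\le2\log(2\Theta).
\end{align*}
If $\mathcal G_\Lambda\ge0$, the sum of the two integrals is also at least $-1$. Consequently, the pairs with $\mathcal G_\Lambda\ge0$ and $\int\varphi\,\rd\mu_0=0$ are uniformly bounded in $L^1$.

We have $\mathcal G_\Lambda(0,0)\ge0$, and $\mathcal G_\Lambda$ is unchanged when a constant is moved from $\varphi$ to $\psi$. So there is a maximizing sequence of such pairs. By Koml\'os's theorem~\cite{Komlos}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere. These means are still maximizing, by concavity. Since $\theta_0s-\e^s$ is bounded above, Fatou's lemma shows that the limit $(\varphi,\psi)$ is a maximizer. It obeys the same $L^1$ bound.

Differentiating in bounded directions shows that $\e^s\bK$ has endpoint marginals $\mu_0,\mu_N$. Its cost is $\int s\,\e^s\rd\bK=\mathcal G_\Lambda(\varphi,\psi)$, so it is optimal. Uniqueness follows from the equality case of \eqref{eq:young}.

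\emph{Step 2: exponential moments.}
For $\lambda>0$, let $h(v):=\operatorname{sign}(v)(|v|-\lambda)_+$ and $\Delta:=h(\varphi)\oplus h(\psi)$. The function $h$ is odd, nondecreasing and $1$-Lipschitz. Thus $\Delta$ lies between $0$ and $s$, and
\[
\Delta\,(\theta_\sigma-\e^s)\le\max\{1,\Theta\log\Theta\}.
\]
Moreover, $\Delta=0$ unless $|\varphi(x_0)|>\lambda$ or $|\psi(x_N)|>\lambda$. Integrating against $\bK$ and taking the supremum over $\sigma$ gives
\[
[h(\varphi)]+[h(\psi)]\le C_1\big(\mu_0(|\varphi|>\lambda)+\mu_N(|\psi|>\lambda)\big).
\]
By the $L^1$ bound, zero is a median of $h(\varphi)$ and of $h(\psi)$ once $\lambda$ exceeds a constant $\lambda_0$. For such $\lambda$, the function
\[
\Psi(\lambda):=\int(|\varphi|-\lambda)_+\rd\mu_0+\int(|\psi|-\lambda)_+\rd\mu_N
\]
satisfies $\Psi\le-C_1\Psi'$ almost everywhere. Hence $\Psi(\lambda)\le\Psi(0)\e^{-(\lambda-\lambda_0)/C_1}$, which proves \eqref{eq:exp} and completes (a).

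\emph{Step 3: the policy.}
Under $\bP_\Lambda$, the vector $(x_0,u_0,\dots,u_{k-1})$ has density
\[
\exp\Big(\varphi(x_0)-\sum_{i<k}q_i(x_i)\Big)\,b_k(x_k)
\]
with respect to $\mu_0\otimes\Lambda_0\otimes\dots\otimes\Lambda_{k-1}$. The ratio of consecutive densities gives (b).

\emph{Step 4: convergence.}
Let $(\varphi_j,\psi_j)$, $s_j$ and $\bK_j$ correspond to $\Lambda^j$, and now let $\bK$ correspond to $R$. By \eqref{eq:exp}, every subsequence has a further subsequence along which $(\varphi_j,\psi_j)$ converges weakly in $L^2$ to some $(\varphi,\psi)$. Put $s:=\varphi\oplus\psi$.

The set $Z^\circ:=\{x_0\in\inte X,\ x_N\in\inte S\}$ has full $\bK$-measure. For a nonnegative $\theta\in C_c(Z^\circ)$, the endpoint densities of $\theta\bK_j$ converge pointwise and boundedly to those of $\theta\bK$, and hence in $L^2$. By \eqref{eq:young},
\[
\liminf_j\int\e^{s_j}\rd\bK_j\ge\int(\theta s-\theta\log\theta+\theta)\,\rd\bK .
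\]
Let $\theta$ approximate $\min\{\e^s,l\}$ boundedly almost everywhere, and then let $l\to\infty$. The lower limit is then at least $\int\e^s\rd\bK$. Therefore
\[
\limsup_jJ^*_{\Lambda^j}\le\mathcal G_R(\varphi,\psi)\le J_R^* .
\]

Conversely, the laws $\bP_{\Lambda^j}$ live on the compact set $Z$, and every weak limit $\bP$ has the required endpoint marginals. The cost equals $D_{\rm KL}(\bP\|\mu_0\otimes\Lambda)+\int Q\,\rd\bP$, which is jointly lower semicontinuous in $(\bP,\Lambda)$. Hence $\bP$ is optimal for $R$, so $\bP=\bP_R$ and the values converge.
\end{proof}

The density in (a) depends only on the endpoints. Applying \eqref{eq:young} on the space of state paths shows that the optimal state process is the SB for the killed reference induced by $\bK_\Lambda$. With $\Lambda=R^\V$, these bridges use only the alphabet $\V$, meet both marginals exactly, and converge to the bridge of~\cite{IK}.

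\section{Linear systems and forced oscillators}\label{sec:classes}

\subsection{An obstruction for linear systems}

Assumption~\ref{as:shear} cannot be removed from Theorem~\ref{thm:main}. For linear systems, it does not even help to adapt the alphabet and the horizon to the target. The proof is given in Appendix~\ref{app:linear}.

\begin{theorem}[Generic infeasibility]\label{thm:linear}
Let Assumption~\ref{as:dyn} hold, let $\mu_0$ have a bounded, compactly supported density, and let $S$ be the closure of a nonempty bounded open set. Suppose that the maps $E_\bu\circ E_\bv^{-1}$, $\bu,\bv\in\U^N$, preserve Lebesgue measure and generate a solvable group. Then the targets to which $\mu_0$ can be steered with some finite alphabet form a meagre subset of $\mathcal P_+(S)$.

In particular, let $x_{k+1}=A_kx_k+B_ku_k$ with all $A_k$ invertible. Then a residual set of targets in $\mathcal P_+(S)$ cannot be reached from $\mu_0$ with any finite alphabet in $\R^m$ at any horizon.
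\end{theorem}

\subsection{Forced oscillators}

Consider the time-invariant planar system
\begin{equation}\label{eq:osc}
f(z,u)=\big(z_2,\ \Phi(z_2)-dz_1+u\big),\qquad d\ne0 .
\end{equation}
It includes the forced H\'enon and Duffing maps, and the discrete pendulum $\Phi(v)=2v-a\sin v$, $d=1$. If $N\ge2$ and the interval $\U$ is large enough, then the last two inputs let every point of $X$ reach every point of $S$.

\begin{corollary}[Oscillator dichotomy]\label{cor:osc}
Let $\Phi$ be real analytic, let $\U$ be a compact interval, and let $X,S$ be as in Assumption~\ref{as:marg}. Suppose that $N\ge2$ and that every point of $X$ reaches every point of $S$ under \eqref{eq:osc}. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\Phi$ is not affine and $N\ge4$.
\item[(b)] Each pair in $\mathcal P_+(X)\times\mathcal P_+(S)$ can be steered with every sufficiently fine finite alphabet.
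\item[(c)] Each such pair can be steered with some finite alphabet.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (a). Choose $x_*\in\inte X$ and $\bu\in\mathcal O^N$ with $E_\bu(x_*)\in\inte S$. Use the state $z=x_2$ under $\bu$ as a coordinate. The zeros of $\Phi''$ are isolated. After a small change of $x_*$, its image $z^*$ therefore satisfies $\Phi''(z_1^*)\Phi''(z_2^*)\ne0$. Up to nonzero constant factors, the fields \eqref{eq:Y} for the inputs $u_0,\dots,u_3$ are
\begin{equation}\label{eq:fields}
\big(1,\Phi'(z_1)\big),\quad(0,1),\quad(1,0),\quad\big(\Phi'(z_2),d\big).
\end{equation}
They satisfy (S1), and their span contains
\[
\big(0,\ \Phi'(z_1)-\Phi'(z_1^*)\big),\qquad\big(\Phi'(z_2)-\Phi'(z_2^*),\ 0\big).
\]
These two fields vanish at $z^*$. Their derivatives there are nonzero strictly lower and strictly upper triangular matrices. Proposition~\ref{prop:check}(a) gives (S2), and Corollary~\ref{cor:reach} gives (b). Clearly (b) implies (c).

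Suppose that (a) fails. If $\Phi$ is affine, the maps $E_\bu\circ E_\bv^{-1}$ are translations. For the remaining cases, put $F:=f(\cdot,0)$, $T^1_u(z):=z-(u/d,0)$ and $T^2_u(z):=z+(0,u)$. Then $f(\cdot,u)=T^2_uF=FT^1_u$, so
\begin{align*}
E_\bu&=F\,\big(T^1_{u_1}T^2_{u_0}\big)\,F&&(N=2),\\
E_\bu&=F^2\big(F^{-1}T^1_{u_2}F\,T^1_{u_1}T^2_{u_0}\big)F&&(N=3).
\end{align*}
The maps in parentheses have the form $z\mapsto(z_1+h(z_2),z_2+v)$. Such maps form a solvable group that preserves area, and $F$ has constant Jacobian determinant. In every case Theorem~\ref{thm:linear} applies, and (c) fails.
\end{proof}

\subsection{Binary inputs}

In Theorem~\ref{thm:main}, the horizon is fixed and the alphabet is refined. On the torus we can instead fix two input values and lengthen the horizon. Let $\T:=\R/2\pi\mathbb Z$. In this subsection, densities and $|\cdot|$ refer to the normalized Haar measure of $\T^2$.

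\begin{theorem}[Exact steering with two input values]\label{thm:binary}
Consider \eqref{eq:osc} on $\T^2$ with $d=1$ and a smooth map $\Phi:\T\to\T$ such that $\Phi''\not\equiv0$. Let $\varepsilon/\pi$ be irrational. There is a constant $C=C(\Phi,\varepsilon)$ with the following property. For $K\ge2$ and $N\ge C\log K$, any two Borel probability densities with values in $[1/K,K]$ are joined exactly in $N$ steps by a Markov policy with alphabet $\{0,\varepsilon\}$. Some such pairs require $N\ge\log_2K$.
\end{theorem}

\begin{proof}
Let $\mathcal R(A)$ be the set reached from $A$ in four steps with inputs in $\{0,\varepsilon\}$. We claim that, for some $c\in(0,1)$ and all Borel sets $A$,
\begin{equation}\label{eq:expand}
|\mathcal R(A)|\ge|A|+c\min\{|A|,1-|A|\}.
\end{equation}
Otherwise there are sets $A_j$ with $|\mathcal R(A_j)|-|A_j|=o(\tau_j)$, where $\tau_j:=\min\{|A_j|,1-|A_j|\}>0$. Let $C_j$ be $F^2A_j$ or its complement, chosen so that $|C_j|=\tau_j$.

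An input sequence with a single nonzero entry has endpoint map $F^2g_\varepsilon F^2$, where $g_t$ is one of the four flows
\[
FT_t^2F^{-1},\qquad T_t^2,\qquad T_t^1,\qquad F^{-1}T_t^1F .
\]
These flows preserve area and are $2\pi$-periodic. Their generators are the fields \eqref{eq:fields}, up to sign. Both $F^2g_\varepsilon F^2A_j$ and $F^4A_j$ lie in $\mathcal R(A_j)$, so $|g_\varepsilon C_j\triangle C_j|=o(\tau_j)$.

Fix $t$. Since $\varepsilon/\pi$ is irrational, there are integers $k_j\ge0$ with $k_j\varepsilon\to t$ modulo $2\pi$. We may let them grow so slowly that $k_j|g_\varepsilon C_j\triangle C_j|=o(\tau_j)$. Thus there are $t_j\to t$ with
\begin{equation}\label{eq:almost}
|g_{t_j}C_j\triangle C_j|=o(\tau_j).
\end{equation}
Every weak limit of $\one_{C_j}/\tau_j$ is therefore translation invariant, and so equals the Haar measure. Along a subsequence, $w_j:=(\one_{C_j}-\tau_j)/\sqrt{\tau_j}$ satisfies \eqref{eq:weak} with $\tau\le1/2$.

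Lift these functions and flows to $\R^2$. By \eqref{eq:almost}, the fields \eqref{eq:fields} are asymptotic symmetries of $\{w_j\}$. They shear at any point $(v,v)$ with $\Phi''(v)\ne0$. This contradicts Lemma~\ref{lem:osc} and proves \eqref{eq:expand}.

By \eqref{eq:expand}, each application of $\mathcal R$ multiplies the odds $|A|/(1-|A|)$ by at least $1+c$. Passing between the Haar measure and $\mu_0$ or $\mu_N$ changes the odds by a factor of at most $K^2$. Additional steps with input $0$ preserve the Haar measure. Hence, if
\[
(1+c)^{\lfloor N/4\rfloor}\ge K^4,
\]
the set reached from any $A$ in $N$ binary steps has $\mu_N$-measure at least $\mu_0(A)$.

Let $\Lambda$ be uniform on $\{0,\varepsilon\}^N$. Given $A$ and $B$, let $A'$ be the set of points of $A$ that cannot reach $B$ with binary inputs. Then $\mu_0(A')+\mu_N(B)\le1$, and so
\[
\mu_0(A)+\mu_N(B)-1\le\mu_0(A\setminus A')\le K2^N\omega_\Lambda(A,B).
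\]
Lemma~\ref{lem:flow}, whose proof is unchanged on $\T^2$, now provides the policy.

For the lower bound, start from the uniform density. Each of the $2^N$ endpoint maps preserves area, so the terminal density is at most $2^N$. A target with essential supremum $K$ requires $2^N\ge K$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For smooth invertible systems that are accessible and satisfy the shear condition, fine quantization preserves the exact solvability of robustly feasible steering problems with positive continuous densities. The quantized bridges have product form and converge to the unquantized bridge. For invertible linear systems, exact steering with a finite alphabet fails for generic continuous targets. For reachable analytic oscillators, these two results give a complete classification.

Our compactness argument gives no explicit value of $\delta$. We also do not claim that the shear condition is necessary in general. In particular, Theorem~\ref{thm:main} does not cover scalar systems, such as the example in~\cite{IK}.

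\appendices

\section{Proof of Proposition~\ref{prop:check}}\label{app:check}

(a) If $H$ is nilpotent, then $\e^{-tH^\top}\xi$ is a polynomial in $t$ whose leading coefficient lies in $\ker H^\top$. Hence $\|H^\top\xi_t\|\to0$ along every orbit $\xi_t$ of $V_H$. For an invariant probability measure $\varpi$, dominated convergence gives $\int\|H^\top\xi\|\,\rd\varpi=0$. A measure invariant under all $V_{H_i}$ would thus be carried by $\Sp\cap\bigcap_i\ker H_i^\top$, which is empty.

(b) Let $E_\bu(x_*)\in\inte S$ with $x_*\in\inte X$. Choose $n^2+n$ distinct points $v_i\in\mathcal O$ so close to $u_0$ that each sequence $(v_i,u_1,\dots,u_{N-1})$ maps $x_*$ into $\inte S$. Varying the first component $u^1$ of the first input gives the fields
\[
Y_i=\big(D_xf_0(\cdot,v_i)\big)^{-1}\partial_{u^1}f_0(\cdot,v_i).
\]
Let $\chi$ be a cutoff equal to one near $x_*$. Let $\chi_i$ be cutoffs with disjoint supports, equal to one near $v_i$. Add to $f_0$ the term
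\[
\sum_i\chi(x)\chi_i(u)\,(u^1-v_i^1)\big(p_i+P_i(x-x_*)\big),
\]
with $p_i\in\R^n$ and $P_i\in\R^{n\times n}$. For small parameters, Assumption~\ref{as:dyn} is preserved. The maps $f_0(\cdot,v_i)$ are unchanged, while $(Y_i(x_*),DY_i(x_*))$ changes by an invertible linear function of $(p_i,P_i)$.

Therefore arbitrarily small parameters make these $n^2+n$ pairs a basis of $\R^n\times\R^{n\times n}$. Then (S1) holds and $\mathfrak h=\R^{n\times n}$, so (a) gives (S2) because $n\ge2$. Being a basis and ending in $\inte S$ are both $C^2$-open conditions.

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

The map $(\varphi,\psi)\mapsto\varphi\oplus\psi$ is bounded from $L^1(X)\times L^1(S)$ to $L^1(\omega_\Lambda)$. Its adjoint sends $\theta$ to the pair of endpoint densities of $\theta\omega_\Lambda$. The image of $\{0\le\theta\le t\}$ is therefore convex and weak-$*$ compact. If it does not contain the densities of $(\mu,\nu)$, separation gives integrable $\varphi,\psi$ with
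\[
\int\varphi\,\rd\mu+\int\psi\,\rd\nu>t\int(\varphi\oplus\psi)_+\,\rd\omega_\Lambda .
\]
However, the layer-cake formula and the hypothesis give
\begin{align*}
\int\varphi\,\rd\mu+\int\psi\,\rd\nu
&=\int_\R\big[\mu(\varphi>s)+\nu(\psi>-s)-1\big]\rd s\\
&\le t\int_\R\omega_\Lambda(\{\varphi>s\},\{\psi>-s\})\,\rd s\\
&=t\int(\varphi\oplus\psi)_+\,\rd\omega_\Lambda ,
\end{align*}
which is a contradiction.

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

For $L\ge1$, let $\mathcal F_L$ be the set of $\rho\in\mathcal P_+(S)$ such that
\[
\rho\,\rd y=\sum_{i=1}^L(E_{\bu_i})_\#\lambda_i
\]
for some $\bu_i\in\U^N$ and nonnegative measures $\lambda_i$ with sum $\mu_0$. Every target reached with a finite alphabet lies in some $\mathcal F_L$. Each $\mathcal F_L$ is closed, by compactness of $\U^N$ and weak compactness of the measures $\lambda_i\le\mu_0$. It remains to show that $\mathcal F_L$ has empty interior.

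Suppose that $\rho+\sigma\in\mathcal F_L$ for every $\sigma\in C(S)$ with $\int\sigma=0$ and $|\sigma|\le\eta$. Fix $\bv\in\U^N$. The density of $(E_\bv)_\#\mu_0$ is at most $H\one_C$ for a constant $H$ and a compact set $C$. Express $\rho+\sigma$ and $\rho$ through the densities of the measures $(E_\bv)_\#\lambda_i$, and subtract. This gives a tuple $\mathbf w=(\bu_1,\dots,\bu_{2L})$, depending on $\sigma$, with
\begin{equation}\label{eq:cob}
\sigma=\sum_{i=1}^{2L}(h_i\circ g_i^{-1}-h_i)\quad\text{a.e.},\qquad|h_i|\le H\one_C,
\end{equation}
where $g_i:=E_{\bu_i}\circ E_\bv^{-1}$. We construct one $\sigma$ for which \eqref{eq:cob} fails for every $\mathbf w$.

Let $l$ be the derived length of the solvable group in the statement. Let $\Gamma$ be the free solvable group of derived length $l$ on generators $s_1,\dots,s_{2L}$. For each $\mathbf w$, the assignment $s_i\mapsto g_i$ defines a volume-preserving action $\gamma\mapsto\gamma_{\mathbf w}$, and $\gamma_{\mathbf w}y$ is continuous in $(\mathbf w,y)$. Solvable groups are amenable. Hence there is a finite F\o lner set $\Sigma\subset\Gamma$ such that the sets $\Sigma_i:=\Sigma\triangle s_i^{-1}\Sigma$ satisfy
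\[
H|C|\sum_i\#\Sigma_i<\tfrac\eta2\,|\inte S|\,\#\Sigma .
\]
Define
\[
\Xi(\mathbf w,y):=\frac\eta2\sum_{\gamma\in\Sigma}\one_{\inte S}(\gamma_{\mathbf w}y)-H\sum_i\sum_{\gamma\in\Sigma_i}\one_C(\gamma_{\mathbf w}y).
\]
This function is lower semicontinuous, and $\int\Xi(\mathbf w,y)\,\rd y>0$ for every $\mathbf w$.

Let $G\subset\R^n$ be open and dense with $|G|\le|S|/2$. For each $\mathbf w$, the nonempty open set $\{\Xi(\mathbf w,\cdot)>0\}$ meets the dense open set $\bigcap_{\gamma\in\Sigma}\gamma_{\mathbf w}^{-1}G$ at some point $y$. On a neighborhood of $(\mathbf w,y)$, the function $\Xi$ stays positive and the points $\gamma_{\mathbf w}y$, $\gamma\in\Sigma$, stay in a compact subset of $G$. The tuples $\mathbf w$ form a compact set. So there is one compact set $G'\subset G$ such that, for every $\mathbf w$, a nonempty open set of points $y$ satisfies
\begin{equation}\label{eq:good}
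\Xi(\mathbf w,y)>0,\qquad\gamma_{\mathbf w}y\in G'\quad(\gamma\in\Sigma).
\end{equation}

Choose a continuous $\chi:\R^n\to[0,1]$ that equals one on $G'$ and vanishes outside $G$. Its mean $\bar\chi$ over $S$ is at most $1/2$. Put $\sigma:=\eta(\chi-\bar\chi)\one_S$. This is an admissible perturbation, and $\sigma\ge\frac\eta2\one_{\inte S}$ on $G'$. Let $\mathbf w$ be the tuple that \eqref{eq:cob} provides for it. Summing \eqref{eq:cob} over the points $\gamma_{\mathbf w}y$, $\gamma\in\Sigma$, and cancelling common terms gives
\[
\sum_{\gamma\in\Sigma}\sigma(\gamma_{\mathbf w}y)\le H\sum_i\sum_{\gamma\in\Sigma_i}\one_C(\gamma_{\mathbf w}y)\quad\text{for a.e. }y .
\]
This contradicts \eqref{eq:good}. Hence $\bigcup_L\mathcal F_L$ is meagre.

For an invertible linear system, the maps $E_\bu\circ E_\bv^{-1}$ are translations. The last assertion follows by taking the countable union over all horizons and over all closed balls $\U$ about the origin with integer radius.

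\end{document}
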